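# Semidefinite lift-and-project cuts can be exponentially stronger than linear ones

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper compares two families of cutting planes for the 0-1 linear program

$$\text{minimize } c^Tx,\quad\text{subject to } Ax\ge b,\quad x\in\{0,1\}^n, \tag{1}$$

where the system $Ax\ge b$ includes the bounds $0\le x_j\le1$. Both families come from the lifting of Lovász and Schrijver [10]. The constraints are multiplied by $x_j$ and $1-x_j$, the products are linearized, and the result is projected back. This defines the linear operator $N$. The semidefinite operator $N_+$ also requires the matrix of products to be positive semidefinite.

Iyengar and Çezik [9, Section 4.3] generated disjunctive cuts from the semidefinite lifting and compared them with the linear cuts of Balas, Ceria and Cornuéjols [2]. Their hypothesis was that semidefinite cuts close a given part of the integrality gap in fewer steps. Their experiments agreed, but each cut was much more expensive. It is therefore natural to ask whether semidefinite cuts can always be replaced by polynomially many linear ones.

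Counting rounds of $N$ and $N_+$, as in [6, 10], does not answer this question. The clique inequality on $m$ nodes takes one round of $N_+$ and $m-2$ rounds of $N$, yet $m-2$ linear cuts derive it. In the language of proof complexity [8, 14], the question is whether the system LS polynomially simulates LS$_+$ when derived inequalities may be reused. We show that it does not.

The results of this paper are the following.

(a) We construct 0-1 linear programs with $n$ variables, $O(n)$ constraints, bounded integer coefficients, LP value 0 and optimal value 1. One semidefinite cut from the full lifting, followed by one linear cut, closes the whole gap. Without semidefinite cuts, proving any positive lower bound takes $2^{n^{\Omega(1)}}$ steps (Theorem 1). This holds for branch-and-cut in the original variables with arbitrary split disjunctions, split cuts and $N$-cuts, with no limit on rank, reuse or coefficient size.

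(b) The same construction gives CNF formulas that have LS$_+$ refutations of polynomial size and need LS refutations of size $2^{n^{\Omega(1)}}$ (Corollary 1).

(c) The main new tool concerns an arbitrary subset of $\{-1,1\}^k$ of density at least $2^{-W}$, where $W\ge\log k$. Outside $W^{O(1)}$ coordinates, the linear lifting of such a set contains correlations that the semidefinite lifting forbids (Theorem 2).

Among related results, Dash [3] proved exponential lower bounds for branch-and-cut with the cuts of [2] and Gomory–Chvátal cuts. De Oliveira Oliveira and Pudlák [12] showed that Gomory–Chvátal cuts do not polynomially simulate LS. Pitassi and Segerlind [13] proved lower bounds for LS and LS$_+$ without reuse. The closest work is that of Sheshadri [17], who proved exponential lower bounds with reuse. His bounds hold for LS and LS$_+$ alike, so they do not separate the two. To our knowledge, no superpolynomial separation with reuse was known.

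From [17], and from Garg, Göös, Kamath and Sokolov [5], we take the use of pointers into tables and the covering of assignments by spread families. Such arguments can treat one side of an inequality as an arbitrary function. Theorem 2 depends on that function being affine, and this is where our proof distinguishes $N$ from $N_+$.

Section 2 defines the cuts and the programs, and exhibits the semidefinite cut. Section 3 studies the linear lifting of dense sets. Section 4 proves the lower bound.

## 2 Cuts and separating programs

Logarithms are to base 2, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The density of a subset of a finite set is its relative size. The Euclidean norm is written $|\cdot|$.

### 2.1 Cuts and branch-and-cut trees

We write inequalities as $\ell\ge0$, with $\ell$ affine and real, and equations as pairs of inequalities. A *literal* is $x_j$ or $1-x_j$. Given a list of available inequalities, a *combination* is a nonnegative linear combination of them. We consider three kinds of cuts.

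The inequality $\ell\ge0$ is a *linear lifting cut* if there are combinations $\ell_\lambda$, one for each literal $\lambda$, such that

$$\ell=\sum_\lambda\lambda\,\ell_\lambda\quad\text{on }\{0,1\}^n. \tag{2}$$

By LP duality these are the inequalities valid for $N(P)$, where $P$ is the current relaxation. They include the cuts of [2].

It is a *semidefinite cut* if (2) holds with a sum of squares of affine functions added to the right side. Such a cut is valid for $N_+(P)$.

It is a *two-premise cut* if there are combinations $\ell'$ and $\ell''$ such that $\ell\ge0$ at every 0-1 point where both are nonnegative. By Farkas' lemma this includes every split cut, and hence every Gomory cut.

A *linear branch-and-cut tree* is a binary tree in which each branching imposes $\pi^Tx\le\pi_0$ on one child and $\pi^Tx\ge\pi_0+1$ on the other, with $(\pi,\pi_0)$ integral. Linear lifting cuts and two-premise cuts may be added anywhere, and remain available throughout the subtree. The *size* of the tree is its number of leaves and cuts.

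The tree *proves the bound* $\eta$ if the relaxation at every leaf is infeasible or has value at least $\eta$. In either case $c^Tx-\eta$ is a combination at that leaf.

### 2.2 The programs

Let $k$ be a large multiple of 14, and put $q=k^5$ and $\gamma=2^{-38}$. For a set $I$ of nodes of a graph, $\Gamma(I)$ denotes the set of edges with at least one end in $I$.

**Lemma 1** *There is a loopless 32-regular multigraph on $k$ nodes such that $|\Gamma(I)|\ge30|I|$ whenever $|I|\le\gamma k$.*

**Proof:** Take the union of 32 independent random perfect matchings. Fix $I$ of size $s\le\gamma k$ and expose the partners of its nodes one at a time. There are at most $32s$ trials, and each lands in $I$ with conditional probability at most $2s/k$. Hence some set of size $s$ spans $2s$ or more edges with probability at most

$$(ek/s)^s\,2^{32s}(2s/k)^{2s}\le4^{-s}.$$

These probabilities sum to less than 1. Finally, $|\Gamma(I)|$ equals $32|I|$ minus the number of edges spanned by $I$. ∎

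Fix such a graph, and divide its nodes arbitrarily into *groups* of seven. The program models the following allocation of points.

Each node $i$ has a sign $\xi_i=\pm1$. It receives one point for each member of its group with the opposite sign.

Each edge $f$ has a table of bits $v_{f,1},\dots,v_{f,q}=\pm1$ and a pointer $a_f\in[q]$. The bit $v_{f,a_f}$ awards the edge, which is worth one point, to one of its ends. To be precise, set $\sigma_{if}=1$ at one end of $f$ and $\sigma_{if}=-1$ at the other. Then $i$ receives $f$ if $v_{f,a_f}=\sigma_{if}$.

A node is *satisfied* if it receives at least 20 points.

The *label* of node $i$ is the pair $(e,s)$ consisting of the pointers $e\in[q]^{\Gamma(i)}$ on its edges and its sign $s$. With this label the node receives

$$g_{i,e,s}(\xi,v)=\sum_{j\sim i}\frac{1-s\xi_j}{2}+\sum_{f\in\Gamma(i)}\frac{1+\sigma_{if}v_{f,e_f}}{2}$$

points, where $j\sim i$ ranges over the six other members of its group. We regard each $\pm1$ variable as $2x-1$ for a 0-1 variable $x$. Then $g_{i,e,s}$ is a sum of 38 literals.

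Introduce 0-1 variables $x_{i,e,s}$ for the labels, $y_{f,b}$ for the pointers, and one more variable $u$. The program is

$$\begin{aligned}
\text{minimize }\ &u,\\
\text{subject to }\ &\sum_{e,s}x_{i,e,s}=1,\qquad \sum_{e,s}s\,x_{i,e,s}=\xi_i &&\text{for all } i,\\
&\sum_{e,s:\ e_f=b}x_{i,e,s}=y_{f,b}&&\text{for all } i,\ f\in\Gamma(i),\ b\in[q],\\
&g_{i,e,s}(\xi,v)-20x_{i,e,s}+20u\ge0&&\text{for all } i,e,s.
\end{aligned}\tag{3}$$

It has $n=\Theta(k^{161})$ variables and $O(n)$ constraints. A solution with $u=0$ would satisfy every node.

**Theorem 1** *For every sufficiently large multiple $k$ of 14, program (3) has LP value 0 and optimal value 1, and the following hold.*

*(a) The inequality $u\ge1$ follows from the constraints by one semidefinite cut and one linear lifting cut.*

*(b) Every linear branch-and-cut tree that proves a positive bound has size greater than $2^{w/10}$, where $w=\lfloor k^{1/80}\rfloor$.*

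### 2.3 The semidefinite cut

**Proof of Theorem 1(a):** Write $\equiv$ for equality on 0-1 points up to products of the equations in (3) with affine functions. Such products have the form of the right side of (2), since each equation is available with both signs. For every node $i$,

$$\sum_{e,s}x_{i,e,s}\,g_{i,e,s}\equiv3-\frac12\sum_{j\sim i}\xi_i\xi_j+\sum_{f\in\Gamma(i)}\sum_by_{f,b}\,\frac{1+\sigma_{if}v_{f,b}}2 .$$

Sum over $i$. The two ends of an edge contribute $\sum_by_{f,b}\equiv1$, and there are $16k$ edges. Using $\xi_i^2=1$, we obtain

$$\sum_{i,e,s}x_{i,e,s}\,(g_{i,e,s}-20x_{i,e,s}+20u)+\frac12\sum_{\text{groups }U}\Big(\sum_{i\in U}\xi_i\Big)^2\equiv\frac72k+16k-20k+20ku. \tag{4}$$

Thus $40u-1\ge0$ is a semidefinite cut. Multiplying it by $1-u$ gives $u-1\ge0$. ∎

Every choice of signs, pointers and tables is feasible with $u=1$, so the optimal value is 1. That the LP value is 0 follows from part (b), which occupies the rest of the paper.

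**Remark 1** The procedure of [9] applies a disjunction to the semidefinite lifting itself. If all variables and constraints are lifted, then $u\ge1$ is a single cut of that procedure.

## 3 Linear lifting of dense sets

Call node $i$ *opposed* in $\xi\in\{-1,1\}^k$ if at least five members of its group have sign $-\xi_i$. No sign vector makes all nodes of a group opposed. The next theorem says that a linear lifting cut cannot exploit this fact outside a few groups, even if it may assume that $\xi$ lies in an arbitrary dense set.

**Theorem 2** *Let $k$ be sufficiently large, let $W\ge\log k$, and let $S\subseteq\{-1,1\}^k$ have density at least $2^{-W}$. There is a set $X$ of at most $W^{26}$ nodes with the following property. Suppose that $Z_{i,s}$, for nodes $i$ and signs $s$, are affine functions such that*

*(i) for $i\in X$, $Z_{i,s}(\xi)\ge0$ whenever $\xi\in S$ and $\xi_i=s$;*

*(ii) for $i\notin X$, $Z_{i,s}(\xi)\ge0$ whenever $\xi\in S$, $\xi_i=s$ and $i$ is opposed in $\xi$;*

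*(iii) $\sum_iZ_{i,\xi_i}(\xi)$ agrees on $\{-1,1\}^k$ with an affine function.*

*Then $\sum_iZ_{i,\xi_i}(\xi)\ge0$ for some $\xi\in S$.*

If $W^{26}\ge k$, take $X$ to be all nodes. We therefore assume $W^{26}<k$, and put $\varepsilon=W^{-12}$.

When $S$ is the whole cube, the proof consists of assigning correlation $-5/6$ to every pair in a group. In general $S$ may be extremely thin in some directions, and the correlations must respect those directions exactly.

We use one fact from Fourier analysis. Write $\xi_T=\prod_{i\in T}\xi_i$ and $\hat g(T)=\mathbf E[g\,\xi_T]$, where $\mathbf E$ is the uniform average over a cube.

**Lemma 2** *If $\mathbf E|g|\le1$ and $|g|\le2^p$ with $p\ge2$, then $\sum_{|T|=l}\hat g(T)^2\le4p^l$ for every $l$.*

**Proof:** Let $Q$ be the part of $g$ of degree $l$. The hypercontractive inequality [11, Theorem 9.21] gives $\|Q\|_p\le p^{l/2}\|Q\|_2$. The hypotheses give $\|g\|_{p/(p-1)}\le2$. By Hölder's inequality, $\|Q\|_2^2=\mathbf E[gQ]\le2p^{l/2}\|Q\|_2$. ∎

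### 3.1 Removing correlations and outliers

The next lemma combines conditioning to reduce correlations, as in [15], with the outlier removal of Dunagan and Vempala [4].

**Lemma 3** *There is a set $S'\subseteq S$ on which the signs of $O(W^{25})$ groups are fixed, with the following properties. View $S'$ in the cube of the remaining, free, coordinates. Let $\rho$ be its uniform distribution, $M$ the covariance matrix of $\rho$, and $\|Z\|=(\mathbf E_\rho Z^2)^{1/2}$. Then*

*(a) $S'$ has density at least $2^{-3W}$;*

*(b) $|Me_i-e_i|\le2\varepsilon$ for every free $i$, where $e_i$ is the $i$-th unit vector;*

*(c) $|Z(\xi)|\le k^3\|Z\|$ for every affine $Z$ and every $\xi\in S'$.*

**Proof:** For a subset of a cube with density $e^{-D}$, mean $m$ and covariance $M$, put $\Psi=4D-|m|^2$. Subadditivity of entropy and Pinsker's inequality give $|m|^2\le2D$. Hence $\Psi\ge2D\ge0$.

Fix coordinate $i$ at a value drawn from its marginal, and drop that coordinate. In expectation $D$ decreases by at least $m_i^2/2$, and $|m|^2$ increases by at least $\sum_{j\ne i}M_{ij}^2-m_i^2$. So some value decreases $\Psi$ by at least

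$$m_i^2+\sum_{j\ne i}M_{ij}^2\ \ge\ |Me_i-e_i|^2 .$$

While some $i$ has $|Me_i-e_i|>\varepsilon$, fix $i$ and then the rest of its group in this way. Initially $\Psi\le4W\ln2$. We therefore stop after $O(W/\varepsilon^2)$ groups, with a set $S_1$ of density at least $2^{-2W}$.

Next we delete points. Put $\bar\xi=(1,\xi)$, and let $G=\sum\bar\xi\bar\xi^T$, summed over the current set. The leverage of a point $\xi$ of this set is

$$\bar\xi^TG^+\bar\xi=\max_Z\frac{Z(\xi)^2}{\sum_{\xi'}Z(\xi')^2},$$

where $Z$ ranges over affine functions that do not vanish on the whole set. While some point has leverage above $k^6/|S_1|$, delete it. The final set $S'$ satisfies (c).

The product of the nonzero eigenvalues of $G$ is a positive integer of size $2^{O(k^2)}$. Deleting a point of leverage $t$ either lowers the rank or multiplies this product by $1-t$. So the number of deletions is at most

$$O(k^3)\,|S_1|/k^6+k+1\le|S_1|/k^2 .$$

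This gives (a). Each column of the covariance matrix changes by $O(k^{-3/2})\le\varepsilon$ in norm, which gives (b). ∎

### 3.2 Thin directions and good groups

From now on we work in the free coordinates, and $m$ is the mean of $\rho$. Lemma 2, applied to the density function of $\rho$, gives $|m|^2=O(W)$ and $\|M-I\|_F=O(W)$. Let $V$ be the span of the eigenvectors of $M$ with eigenvalue at least $1/2$. Then $\dim V^\perp=O(W^2)$.

Consider the functions on $S'$ of the form $z_0+z^T\xi$ with $z\in V^\perp$. Let $\theta=(\theta_1,\dots,\theta_d)$ be an orthonormal basis of this space in $L^2(\rho)$, with $\theta_1=1$. Here $d=O(W^2)$. Define the weight $\omega(\xi)=|\theta(\xi)|$. It satisfies $1\le\omega\le k^3$ by Lemma 3(c), and $\mathbf E_\rho\,\omega^2=d$. Let $\nu$ be the probability distribution on $S'$ proportional to $\omega$.

Let $\Pi$ be the orthogonal projection onto $V$. For a free group $U$, let $\mathcal L_U$ be the space of affine functions $Z$ for which the vector $z=\Pi\nabla Z$ vanishes on $U$. It contains the constants. On $S'$, such a function has the orthogonal decomposition

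$$Z=c^T\theta+z^T(\xi-m),\qquad|c|\le\|Z\|,\quad|z|\le\sqrt2\,\|Z\|. \tag{5}$$

**Lemma 4** *All but $O(W^{23})$ free groups $U$ have the following properties for every $Z\in\mathcal L_U$.*

*(a) $|\mathbf E_\nu[\xi_TZ]|=O(W^{-3})\|Z\|$ for every nonempty $T\subseteq U$.*

*(b) If $Z\ge0$ on $\{\xi\in S':\xi_U=\pi\}$ for some $\pi\in\{-1,1\}^U$, then $\mathbf E_\nu Z\ge\Omega(W^{-2})\|Z\|$.*

**Proof:** Let $\phi$ range over the $O(d^2)$ functions $\theta_a\theta_b$ and $\omega\theta_a$. Define

$$\operatorname{err}(U)^2=\sum_\phi\ \sum_{\emptyset\ne T\subseteq U}\ \sum_{T'\cap U=\emptyset,\ |T'|\le2}\big(\mathbf E_\rho[\phi\,\xi_T\xi_{T'}]\big)^2 .$$

Each $\phi$ satisfies $\mathbf E_\rho|\phi|\le\sqrt d$ and $|\phi|\le k^6$. So Lemma 2 applies, with $p=9W$, to $\phi/\sqrt d$ times the density function of $\rho$. A set $T\cup T'$ has at most nine elements and arises from at most three groups. Therefore

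$$\sum_U\operatorname{err}(U)^2=O(d^3W^9)=O(W^{15}).$$

All but $O(W^{23})$ groups thus have $\operatorname{err}(U)\le W^{-4}$. Fix such a group.

Both claims are trivial if $\|Z\|=0$, so let $\|Z\|=1$. By (5), $Z$ is a linear combination of the $\theta_a$ and the $\xi_j$ with $j\notin U$, with a coefficient vector of norm $O(\sqrt W)$. Expanding and applying the Cauchy–Schwarz inequality gives

$$|\mathbf E_\rho[\xi_T\,\omega Z]|=O(W^{-3}),\qquad|\mathbf E_\rho[\xi_TZ^2]|=O(W^{-3}) \tag{6}$$

for every nonempty $T\subseteq U$. Since $\mathbf E_\rho\omega\ge1$, this proves (a).

For (b), put $\chi=\prod_{j\in U}(1+\pi_j\xi_j)$, so that $\chi Z\ge0$ on $S'$. By (6), $\mathbf E_\rho[\chi Z^2]=1-o(1)$.

By Hoeffding's inequality, the event $|z^T(\xi-m)|>W$ has uniform probability $e^{-\Omega(W^2)}$. By Lemma 3(a) and (c), it contributes $o(1)$ to $\mathbf E_\rho[\chi Z^2]$. Outside this event, (5) gives $Z\le(1+W)\omega$, and hence $\chi Z^2\le(1+W)\chi\omega Z$. It follows that $\mathbf E_\rho[\chi\omega Z]\ge1/(2W)$.

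By (6) again, $\mathbf E_\rho[\omega Z]\ge1/(4W)$. Dividing by $\mathbf E_\rho\omega\le\sqrt d=O(W)$ proves (b). ∎

Call a free group *good* if $\operatorname{err}(U)\le W^{-4}$, and call its nodes good as well. Let $X'$ consist of the other free nodes, and let $X$ consist of $X'$ and the fixed nodes. Then $|X'|=O(W^{23})$ and $|X|\le W^{26}$.

### 3.3 The lifted point

Let $B_{ij}=-5/6$ if $i\ne j$ lie in the same good group, and $B_{ij}=0$ otherwise.

**Lemma 5** *There is a symmetric matrix $\Delta$ with zero diagonal and all columns in $V$, such that $\Delta e_i=0$ for $i\in X'$ and $|\Delta e_i-Be_i|=O(\varepsilon)$ for good $i$.*

**Proof:** The eigenvalues of $I-M$ on $V^\perp$ exceed $1/2$. By Lemma 3(b), every unit vector of $V^\perp$ therefore has entries of size at most $4\varepsilon$. Its squared norm on $X'$ is at most $16\varepsilon^2|X'|\le1/2$.

Let $P$ be the orthogonal projection onto $\{z\in V:z_{X'}=0\}$. The orthogonal complement of this space is the direct sum of $\mathbb R^{X'}$ and the restriction of $V^\perp$ to the good coordinates. Unit vectors in the latter have entries of size at most $6\varepsilon$. Hence $Pe_i=0$ for $i\in X'$, and $|Pe_i-e_i|\le6\varepsilon$ for good $i$.

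Set $\Delta=P(B+\operatorname{diag}\mu)P$, with $\mu$ supported on the good nodes. Its diagonal vanishes if

$$\sum_jP_{ij}^2\mu_j=-(PBP)_{ii}\quad\text{for every good } i.$$

The matrix of this system differs from the identity by $O(\varepsilon)$ in maximum row sum, and the right sides are $O(\varepsilon)$. So there is a solution with entries $O(\varepsilon)$. The estimate on $\Delta e_i$ follows because $B$ has bounded norm and each of its columns is supported on at most six good nodes. ∎

**Proof of Theorem 2:** Substitute the fixed signs. For a function $F$ of degree at most two on the free cube, define

$$L(F)=\mathbf E_\nu F+\sum_{i<j}\Delta_{ij}\hat F(\{i,j\}).$$

On affine functions $L$ equals $\mathbf E_\nu$. We have $\sum_iZ_{i,\xi_i}=\frac12\sum_{i,s}(1+s\xi_i)Z_{i,s}$. By (iii), it therefore suffices to prove $L((1+s\xi_i)Z_{i,s})\ge0$ for all $i$ and $s$.

Write $Z=Z_{i,s}$. For fixed $i$ the inequality follows from (i). For free $i$, symmetry and the zero diagonal of $\Delta$ give

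$$L((1+s\xi_i)Z)=\mathbf E_\nu[(1+s\xi_i)Z]+s\,\nabla Z^T\Delta e_i. \tag{7}$$

If $i\in X'$, the last term vanishes and (i) applies again.

Now let $i$ lie in a good group $U$. Put

$$t=\mathbf E_\nu[1+s\xi_i],\qquad\zeta=t^{-1}\big(\mathbf E_\nu[(1+s\xi_i)\xi]+s\Delta e_i\big).$$

Then (7) equals $tZ(\zeta)$. By Lemma 4(a) for the constant function, and by Lemma 5, we have $t=1+o(1)$, $\zeta_i=s$, and $\zeta_j=-5s/6+o(1)$ for $j\sim i$.

The polytope $\{r\in[0,1]^6:\sum r_j\ge5\}$ has 0-1 vertices and contains the point $r_j=(1-s\zeta_j)/2$. So $\zeta_U=\sum_\pi\lambda_\pi\pi$ is a convex combination of patterns $\pi\in\{-1,1\}^U$ in which $\pi_i=s$ and $i$ is opposed.

The $U\times U$ block of $\Pi$ is $I+O(\varepsilon)$, and so it is invertible. We can therefore write $Z=b^T\xi_U+Z'$ with $Z'\in\mathcal L_U$. For each pattern above, put $Z_\pi=b^T\pi+Z'\in\mathcal L_U$. By (ii), $Z_\pi\ge0$ on $\{\xi\in S':\xi_U=\pi\}$.

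Let $z=\Pi\nabla Z_\pi$. Since $\Delta e_i\in V$ and $z$ vanishes on $U$,

$$|\nabla Z_\pi^T\Delta e_i|=|z^T(\Delta e_i-Be_i)|=O(\varepsilon)\|Z_\pi\|.$$

Lemma 4 now gives

$$tZ_\pi(\zeta)=\mathbf E_\nu Z_\pi+s\,\mathbf E_\nu[\xi_iZ_\pi]+s\,\nabla Z_\pi^T\Delta e_i\ \ge\ \big(\Omega(W^{-2})-O(W^{-3})\big)\|Z_\pi\|\ \ge\ 0 .$$

Hence $Z(\zeta)=\sum_\pi\lambda_\pi Z_\pi(\zeta)\ge0$. ∎

## 4 Lower bound for branch-and-cut

Theorem 2 leaves a small exceptional set of nodes. We satisfy these nodes by awarding them edges. The pointers allow this set to change from one cut to the next while the tables stay fixed. Throughout the section, $w=\lfloor k^{1/80}\rfloor$ and $h=w^3$.

### 4.1 Rows, terms and spread sets

A *row* $\alpha=(a,\xi)$ is a choice of all pointers and signs, and $\mathcal R$ is the set of rows. A *table* $v$ is a choice of all bits $v_{f,b}$. Together with $u=0$, a pair $(\alpha,v)$ determines a 0-1 point that satisfies the equations in (3).

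Every affine function has the form

$$\ell(\alpha,v)=z(v)-p(\alpha).$$

In particular, the ordering of the rows by $\ell$ does not depend on the table. Moreover, $\ell$ is affine in $\xi$ when $a$ and $v$ are fixed, because each $x_{i,e,s}$ is then either $0$ or $(1+s\xi_i)/2$.

We need a closure operation of the kind used in [1]. Given a set $E$ of edges, start with $I=\emptyset$. Repeatedly add to $I$ a node that has at least three edges in $E\cup\Gamma(I)$. Let $I(E)$ be the final set, and put $J(E)=E\cup\Gamma(I(E))$. Both sets are monotone in $E$, and every node outside $I(E)$ has at most two edges in $J(E)$.

After $s$ additions we have $|\Gamma(I)|\le|E|+29s$. If $|E|\le h$, Lemma 1 rules out $s=|E|+1$. In that case $|I(E)|\le h$ and $|J(E)|\le33h$.

A *term* $\tau$ consists of an edge set $E_\tau$, pointers on $J_\tau=J(E_\tau)$, and signs on all groups that meet $I_\tau=I(E_\tau)$. Let $\mathcal R_\tau$ be the set of rows that agree with these data. A table *admits* $\tau$ if it satisfies all nodes of $I_\tau$ at a row of $\mathcal R_\tau$. This does not depend on the choice of row. A term *extends* $\tau$ if its edge set contains $E_\tau$ and its data agree with those of $\tau$.

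A nonempty set $A\subseteq\mathcal R_\tau$ is *$\tau$-spread* if prescribing the pointers on any edge set $F$ disjoint from $J_\tau$ leaves at most $q^{-31|F|/32}|A|$ of its rows. It is *$\tau$-regular* if, in addition, $|E_\tau|\le h$ and $|A|\ge2^{-h}|\mathcal R_\tau|$.

The next two lemmas are versions of standard tools from communication lifting [5, 7].

**Lemma 6** *Let $R$ have density at least $2^{-d}$ in $\mathcal R_{\tau_0}$. Then some term $\tau$ extending $\tau_0$, with $|E_\tau|\le|E_{\tau_0}|+d$, has the property that $R\cap\mathcal R_\tau$ is $\tau$-spread and has density at least $2^{-d}$ in $\mathcal R_\tau$.*

**Proof:** Among the terms extending $\tau_0$, maximize $q^{-|E_\tau|/32}\,|R\cap\mathcal R_\tau|/|\mathcal R_\tau|$. Comparison with $\tau_0$ gives the density bound and, since $q\ge2^{32}$, the size bound.

The rows of $\mathcal R_\tau$ with prescribed pointers on $F$ are partitioned by terms with edge set $E_\tau\cup F$. By maximality, the density of $R$ among these rows is at most $q^{|F|/32}$ times its density in $\mathcal R_\tau$. This is the spread condition. ∎

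**Lemma 7** *Let $F$ be a set of edges and $A$ a nonempty set of rows. Suppose that prescribing the pointers on any $F'\subseteq F$ leaves at most $q^{-|F'|/2}|A|$ rows. For each $\alpha\in A$, choose a target end for every edge of $F$. Then, for all but a $2^{-2k}$ fraction of tables, some $\alpha\in A$ awards every edge of $F$ to its target.*

**Proof:** Suppose that the failing tables have density greater than $2^{-2k}$, and let $g$ be the density function of their uniform distribution. Let $t_f(\alpha)=\pm1$ be the bit that awards $f$ to its target. Then

$$\mathbf E_v\Big[g(v)\prod_{f\in F}\big(1+t_f(\alpha)v_{f,a_f}\big)\Big]=0\quad\text{for every }\alpha\in A.$$

Expand the product and average over $\alpha$. The constant term is 1. By the Cauchy–Schwarz inequality, the hypothesis, and Lemma 2 with $p=2k$, the terms of degree $l\ge1$ contribute at most

$$\big((16k)^l\,q^{-l/2}\cdot4(2k)^l\big)^{1/2}=2\big(32/\sqrt k\big)^{l/2}$$

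in absolute value. These bounds sum to less than 1, a contradiction. ∎

A *support map* on a set $R$ of rows assigns to each $\alpha\in R$ a set $D(\alpha)$ of at most $h$ nodes.

**Lemma 8** *Let $A$ be $\tau$-regular. Let $H$ be empty or consist of one node outside $I_\tau$, and put $r=|\Gamma(H)\setminus J_\tau|$. Let $A'\subseteq A$ have at least $q^{-r-2}|A|$ rows, all with the same pointers on $\Gamma(H)$, and let $D$ be a support map on $A'$. Then, for all but a $2^{-2k}$ fraction of tables, some $\alpha\in A'$ satisfies every node of $D(\alpha)\setminus(I_\tau\cup H)$.*

**Proof:** Choose an edge set $F_0$ disjoint from $J_\tau\cup\Gamma(H)$, and pointers on it, to maximize $q^{|F_0|/2}|A''|$. Here $A''$ is the set of rows of $A'$ with those pointers. Since $A$ is $\tau$-spread,

$$q^{-r-2}\le q^{|F_0|/2-31(r+|F_0|)/32}.$$

As $r\le32$, this gives $|F_0|\le6$. Let $F$ be the set of edges outside $J_\tau\cup\Gamma(H)\cup F_0$. By maximality, $A''$ and $F$ satisfy the hypothesis of Lemma 7.

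For $\alpha\in A''$ and a nonempty set $C\subseteq D(\alpha)\setminus(I_\tau\cup H)$, Lemma 1 gives $|\Gamma(C)\setminus\Gamma(H)|\ge30|C|-2$. Hence

$$|\Gamma(C)\cap F|\ge30|C|-2-2|C|-6\ge20|C|.$$

By Hall's theorem, the nodes of $D(\alpha)\setminus(I_\tau\cup H)$ can be given disjoint sets of 20 incident edges from $F$. Use these assignments as targets in Lemma 7, with arbitrary targets on the other edges. ∎

### 4.2 The effect of one cut

Consider a linear lifting cut (2). At the points $(\alpha,v)$, each literal that does not belong to a table bit is a function of the label of a single node. Collecting terms gives

$$\ell(\alpha,v)=\sum_i\ell_{i,\alpha(i)}(\alpha,v)+\sum_{f,b}\ell_{f,b,v_{f,b}}(\alpha,v), \tag{8}$$

where $\alpha(i)$ is the label of $i$. There is one combination $\ell_{i,(e,s)}$ for each node and label, and there are two combinations $\ell_{f,b,\pm1}$ for each table bit. We call these the *premises* of the cut. The premises of a two-premise cut are $\ell'$ and $\ell''$.

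Given a table $v$ and a support map $D$ on $R$, say that $\ell$ is *locally implied on $R$* if $\ell(\alpha,v)\ge0$ for every $\alpha\in R$ that satisfies all nodes of $D(\alpha)$.

**Lemma 9** *Let $A$ be $\tau$-regular, and let $\ell\ge0$ be a linear lifting cut or a two-premise cut. Fix a support map on $A$ for each premise. Then all but a $2^{-k}$ fraction of tables $v$ have the following property: if $v$ admits $\tau$ and every premise is locally implied on $A$, then $\ell(\alpha,v)\ge0$ for some $\alpha\in A$.*

**Proof:** We first delete rows, in a way that does not depend on $v$. For $i\notin I_\tau$, partition $A$ into *cells* according to the pointers on $\Gamma(i)$ and the signs on the group of $i$. There are at most $2^7q^{r_i}$ cells, where $r_i=|\Gamma(i)\setminus J_\tau|$. For a given table, node $i$ is satisfied at all rows of a cell or at none.

Pair each cell of $i$ with the premise $\ell_{i,(e,s)}$ for its label, and put $r=r_i$. Pair the whole set $A$, with $r=0$, with each table premise and with the premise for the fixed label of each node in $I_\tau$. For a two-premise cut, just pair $A$ with each of the two premises.

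For each pair, delete from its set the $\lceil q^{-r-2}|A|\rceil$ rows at which the premise is smallest, or all rows if there are fewer. Make all these selections in the original sets. The fraction of $A$ deleted is $O(k/q)$. So the remaining set $A^\circ$ has at least $|A|/2$ rows.

For each pair in which the full number of rows was selected, apply Lemma 8 to those rows and the support map of the premise. Take $H=\{i\}$ for a cell of $i$, and $H=\emptyset$ otherwise. Exclude the exceptional tables of all these applications.

Let $v$ be a remaining table that admits $\tau$ and for which the premises are locally implied. Consider a pair whose set meets $A^\circ$. If it is a cell of $i$, assume that $i$ is satisfied on it. Lemma 8 gives a selected row at which the whole support is satisfied, so the premise is nonnegative there. By the choice of the selected rows, the premise is nonnegative at all rows of the set that lie in $A^\circ$.

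For a two-premise cut, any row of $A^\circ$ now proves the lemma. For a linear lifting cut, we have shown that every $\alpha\in A^\circ$ satisfies

$$\ell_{f,b,\pm1}(\alpha,v)\ge0,\qquad\ell_{i,\alpha(i)}(\alpha,v)\ge0\ \text{ whenever $i$ is satisfied at }(\alpha,v). \tag{9}$$

For a pointer vector $a$, let $S_a=\{\xi:(a,\xi)\in A^\circ\}$. Discard $a$ if $S_a$ has density below $2^{-h-2}$ among the sign vectors consistent with $\tau$. This removes at most $|A|/4$ rows. The set $A^*$ of remaining rows therefore has at least $|A|/4$ elements. It satisfies the hypothesis of Lemma 7 on the edges outside $J_\tau$.

The term fixes at most $7h$ signs, so each remaining $S_a$ has density at least $2^{-9h}$ in $\{-1,1\}^k$. Theorem 2, with $W=9h$, gives a set $X_a$ of at most $(9h)^{26}=o(k)$ nodes. This set does not depend on $v$.

We claim that the edges outside $J_\tau$ can be awarded so that every node outside $I_\tau$ gets at least 15, and every node of $X_a\setminus I_\tau$ gets at least 20. To check Hall's condition, let $C$ be a set of nodes outside $I_\tau$. If $|C|\le\gamma k$, then $|\Gamma(C)\setminus J_\tau|\ge28|C|$. Otherwise,

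$$|\Gamma(C)\setminus J_\tau|\ge16|C|-33h\ge15|C|+5|X_a|.$$

This proves the claim. Use these awards as targets in Lemma 7, and exclude its exceptional tables. In total we have excluded a fraction $k^{O(1)}2^{-2k}\le2^{-k}$.

For a table that is not excluded, fix a pointer vector $a$ that realizes its targets. For $\xi\in S_a$, every node of $X_a\cup I_\tau$ is satisfied. Any other node is satisfied whenever it is opposed. By (9), the affine functions

$$Z_{i,s}(\xi)=\ell_{i,(a_{\Gamma(i)},s)}\big((a,\xi),v\big)$$

satisfy (i) and (ii) of Theorem 2. They satisfy (iii) because $\ell$ and the second sum in (8) are affine in $\xi$. So the first sum in (8) is nonnegative at some $\xi\in S_a$. The second sum is nonnegative there by (9). ∎

### 4.3 Descending the tree

**Proof of Theorem 1(b):** Suppose that a tree of size $T\le2^{w/10}$ proves a bound $\eta>0$. Insert every premise, and the inequality $u-\eta\ge0$ at every leaf, as an explicit inequality. Build these combinations by two-premise steps that add one summand at a time. All premises are now earlier inequalities, and the tree contains $O(Tn(T+n))\le2^{w-1}$ inequalities.

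At each branching, call a child with at least half of the leaves *heavy*, and the other child *light*. A path enters at most $w/10$ light children.

Given a table $v$, we descend the tree and maintain the following data:

- a counter $j$ of the light children entered;
- a term $\tau_0$ admitted by $v$, with $|E_{\tau_0}|\le jw^2$;
- a $\tau_0$-spread set $A_0$ of density at least $2^{-jw}$ in $\mathcal R_{\tau_0}$;
- a set $R\subseteq A_0$, and support maps through which all inequalities passed so far are locally implied on $R$.

All choices below are made by fixed tie-breaking rules.

**Step 0.** Set $j=0$, let $\tau_0$ be the empty term, and let $A_0=R=\mathcal R$. The equations and bounds in (3) are locally implied with empty support. The last constraint in (3) is locally implied with support $\{i\}$.

**Step 1.** Let $\ell=z(v)-p(\alpha)$ be the next derived inequality or, at a branching, the inequality of the heavy child. Consider the terms $\tau$ extending $\tau_0$, with $|E_\tau|\le(j+1)w^2$, for which $R$ contains a $\tau$-spread set of density at least $2^{-(j+1)w}$ in $\mathcal R_\tau$. For each, let $A_\tau$ be such a set that maximizes

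$$p_\tau=\min_{\alpha\in A_\tau}p(\alpha).$$

Since $j+1\le w$, the set $A_\tau$ is $\tau$-regular. Call $\alpha\in R$ *covered* by $\tau$ if $\alpha\in\mathcal R_\tau$ and $p(\alpha)\le p_\tau$.

**Step 2.** Suppose that $z(v)\ge p_\tau$ for every one of these terms that $v$ admits. Delete the uncovered rows from $R$. For each remaining row set $D(\alpha)=I_\tau$, where $\tau$ covers it. Then $\ell$ is locally implied on $R$. Pass $\ell$, entering the heavy child if this is a branching. Stop if $\ell$ is the last inequality of a leaf, and otherwise return to Step 1.

**Step 3.** Otherwise $\ell<0$ on all of $A_\tau$ for some admitted $\tau$. If $\ell$ is a derived inequality, stop. If it is a branching inequality, integrality shows that the inequality of the light child holds on all of $A_\tau$. Give that inequality empty support and enter the light child. Set $\tau_0=\tau$ and $A_0=R=A_\tau$, increase $j$, and return to Step 1.

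In Step 1, the uncovered rows have density less than $2^{-(j+1)w}$ in $\mathcal R_{\tau_0}$. Otherwise Lemma 6 would find an eligible spread set among them, and the row of that set with the smallest $p$ would be covered. There are at most $2^{w-1}$ inequalities, so $|R|\ge|A_0|/2$ at all times.

We show that $v$ is an exceptional table however the descent stops. If it stops in Step 3, then $v$ is exceptional in Lemma 9 for $A_\tau$, the inequality $\ell$, and the current support maps.

If it stops at a leaf, then $u-\eta$ is locally implied on $R$, although it is negative at every row. So no row of $R$ satisfies all of its support. Since $v$ admits $\tau_0$, it is exceptional in Lemma 8 for $A=A_0$, $A'=R$ and $H=\emptyset$.

The sets and support maps at any moment are determined by the position in the tree and the terms chosen in Step 3. They do not otherwise depend on $v$. There are $2^{O(h\log k)}$ terms with $|E_\tau|\le h$, and a descent chooses at most $w$ of them. Over all tables, the number of possible stopping configurations is therefore

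$$2^{O(wh\log k)}\le2^{k/2}.$$

Each accounts for at most a $2^{-k}$ fraction of the tables. But every table produces one, a contradiction. ∎

### 4.4 Consequences and comments

In LS and LS$_+$, a clause is the inequality stating that its literals sum to at least 1. Substituting out the quadratic lines of an LS refutation leaves a sequence of linear lifting cuts that is no longer than the refutation (see [17, Lemma 3.2]).

**Corollary 1** *There are unsatisfiable CNF formulas with $n$ variables and $n^{O(1)}$ clauses that have LS$_+$ refutations of polynomial size, while every LS refutation has $2^{n^{\Omega(1)}}$ lines. The lower bound still holds if Gomory–Chvátal cuts are added to LS.*

**Proof:** Use the variables of (3) other than $u$. Take clauses stating that each node has exactly one label, each edge has exactly one pointer, and each label implies its pointers and its sign. Add all clauses on the 39 relevant variables that forbid $x_{i,e,s}=1$ together with $g_{i,e,s}<20$.

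These clauses are locally implied with support $\emptyset$ or $\{i\}$. So the proof of Theorem 1(b) applies, with $-1$ in place of $u-\eta$.

For the upper bound, let $\lambda_1,\dots,\lambda_m$ be literals that pairwise exclude each other. The inequality $\sum\lambda_l\le1$ follows by induction on $m$ from the identity

$$1-\sum_{l\le m}\lambda_l=(1-\lambda_m)\Big(1-\sum_{l<m}\lambda_l\Big)+\sum_{l<m}\lambda_m(1-\lambda_l-\lambda_m)$$

on 0-1 points. This yields

$$\sum_{e,s}x_{i,e,s}\le1,\quad\sum_by_{f,b}\le1,\quad\sum_{e,s:\,e_f=b}x_{i,e,s}\le y_{f,b},\quad\sum_ex_{i,e,s}\le\frac{1+s\xi_i}2 .$$

Together with the clause $\sum_{e,s}x_{i,e,s}\ge1$, these imply the equations in (3). Each inequality $g_{i,e,s}\ge20x_{i,e,s}$ follows from its clauses by a bounded number of linear lifting cuts, because 39 rounds of $N$ give the integer hull in 39 variables [10]. Identity (4) with $u=0$ completes the refutation. ∎

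Each square in (4) is a nonnegative function of seven variables, and hence a nonnegative combination of products of seven literals. A fixed level of the Sherali–Adams hierarchy [16] therefore also proves $u\ge1/40$. So on these programs one fixed Sherali–Adams level is exponentially stronger than linear lifting cuts of unbounded rank.

Theorem 1 is a worst-case statement, and we have not tried to improve its very small exponent. The cut (4) needs semidefiniteness only on blocks of order seven. However, it uses all these blocks and the full linear lifting at once, whereas the experiments in [9] lifted at most ten variables at a time. The lower bound does not cover additional variables or products of two derived inequalities. Whether a similar separation holds for a standard formulation, such as that of the stable set problem, is not settled here.
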